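# Fair Online Learning for Large Restless Bandits with Self-Reported States and Observed Rewards: The Optimal Ratio Is 8/9

Claude

*Autonomous unpublished manuscript*

***Abstract*—Policies for Restless Multi-armed Bandits (RMABs) usually assume that the scheduler sees the state of every arm. In a network, states are reported by agents, each of which wants more reward for itself. We determine how much of the optimal total reward can then be retained. We consider an episodic RMAB with N heterogeneous arms, unknown dynamics, a hard budget proportional to N, and a minimum activation fraction for each arm. The scheduler observes realized rewards, but cannot verify states or use payments. Each agent observes only its own arm. We construct a polynomial-time online policy that always respects the budget. Up to per-arm errors that vanish as N and the number of episodes grow, it meets the fairness constraints, makes truthful reporting a dominant strategy, and earns at least 8/9 of the true optimum in every Nash or Bayes–Nash equilibrium. The constant is tight: no mechanism can guarantee a larger fraction in Bayes–Nash equilibrium, even with two known types of two-state arms. Neither indexability nor mixing is assumed.**

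## I. Introduction

A base station that serves N users over M channels must decide in every slot which users to activate. When each user's condition evolves as a Markov Decision Process (MDP), this is an RMAB [2]. Exact solutions are intractable [3], but policies derived from a Lagrangian relaxation are nearly optimal in large systems under suitable conditions [4], [5]. Recent work adds unknown dynamics and a minimum activation fraction for each arm [1], [6]. In particular, Ornee, Ghosh, Swami, and Shroff [1] learn each arm's gain index from its observed states and rewards.

These studies take the states at face value. Yet a channel estimate or a backlog is measured by the agent, and the scheduler measures only the outcome, such as delivered throughput. Comparing reports with outcomes does not remove the incentive to lie, because an agent can claim to know less than it does. A user that reveals its few excellent slots is served only in those slots. If it reports every slot as average, it may be served all the time, and no statistical test will contradict it.

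Earlier work on incentives covers other settings. With payments, efficient dynamic mechanisms exist [7]. Without payments, tests on reports work when the dynamics are known [8], [9]. Mechanisms that need neither protect a prescribed share of the resource [10]–[12]. For a single resource, they secure 0.625 of an agent's ideal utility under independent values [11], or 0.872 of the quota-constrained Pareto frontier [12]. Prescribed equal shares, however, can earn as little as M/N of the optimal total reward.

The closest studies use observed outcomes [13], [14]. Dai, Blanchard, and Jaillet [14] attain the full optimum asymptotically when values are independent over time and an audit reveals exactly what the agent knew. Strategic withholding of information is studied in [15], which bounds the loss of greedy selection in a one-shot problem. To our knowledge, the best achievable fraction of the optimum was not known when agents can withhold information, even for arms without memory.

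Our contributions are as follows. They assume that rewards are observed and that each agent sees only its own arm.

- We develop the Online Fair Reward Quota (Online-FRQ) policy for general finite-horizon arms (Algorithms 1 and 2). Suppose M is proportional to N, and N and the number of episodes are large. Then the policy is approximately fair and approximately truthful in dominant strategies. Truthful play and all equilibria earn 8/9 of the true optimum, up to a vanishing loss per arm (Theorem 1).
- We show that 8/9 cannot be improved in Bayes–Nash equilibrium, even by a mechanism that knows the distribution of the arms and selects its best equilibrium (Theorem 2).
- We show that any policy that is asymptotically optimal for truthful agents can lose almost half of the optimum to agents that nearly maximize their own rewards (Proposition 1).

The main new tool is a nonlinear replacement for the per-arm Lagrangian (Lemma 2).

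## II. System Model

There are N agents and one scheduler. Agent $n$ owns an arm with finite state space $\mathcal S$ and actions $\{0,1\}$. The system runs for $K$ episodes of $H$ slots. Each episode starts from a fresh initial state. Given the slot, state, and action, the arm draws a reward in $[0,1]$ and a next state. The distributions involved are the *dynamics* of the arm. They may differ across arms, and different arms use independent randomness.

In slot $t$, agent $n$ observes its state and privately sends a report in $\mathcal S$. The scheduler chooses actions with $\sum_n a_n(t)\le M$ and then observes the rewards $r_n(t)$. It does not know the dynamics, makes no payments, and commits to its policy in advance.

A *strategy* $\psi_n$ is a randomized map from the agent's own states, reports, actions, and rewards so far to its next report. It may be chosen with knowledge of the dynamics of all arms. Reporting is the agent's only decision. The truthful strategy, written $\mathrm{tr}$, reports the current state and requires no knowledge of the dynamics.

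## III. Problem Formulation: Restless Bandit with Fairness and Incentives

### A. Benchmark and Incentives

Agent $n$ has a minimum activation fraction $\beta_n\in[0,1]$, where $\sum_n\beta_n\le M$. Our benchmark is the problem of [1], written per episode, with known dynamics and observed states:

$$\mathrm{OPT}=\max_\pi\ \mathbb E_\pi\Big[\sum_{t=1}^H\sum_{n=1}^N r_n(t)\Big] \tag{1}$$

$$\text{s.t.}\quad \sum_{n=1}^N a_n(t)\le M,\quad t=1,\dots,H, \tag{2}$$

$$\frac1H\,\mathbb E_\pi\Big[\sum_{t=1}^H a_n(t)\Big]\ge\beta_n,\quad n=1,\dots,N. \tag{3}$$

**Definition 1.** Let $U_n(\psi)$ be the expected total reward of agent $n$ under the strategy profile $\psi$, divided by $K$. Its regret for not being truthful is

$$\Delta_n(\psi)=U_n(\mathrm{tr},\psi_{-n})-U_n(\psi). \tag{4}$$

A profile is a *$\delta$-Nash equilibrium* if no agent can raise $U_n$ by more than $\delta$ by changing its strategy. In a *$\delta$-Bayes–Nash equilibrium*, the dynamics are drawn from a prior, each agent knows only its own, and the same condition holds for the prior expectation of $U_n$.

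### B. Per-Arm Decomposition

A one-episode policy for a single arm has a *value* $v\in[0,H]$, its expected reward. It also has a *load* $q\in[0,1]^H$, where $q(t)$ is its activation probability in slot $t$. Write $|q|=\sum_t q(t)$. The *blind policy* with load $q$ ignores the state and activates in slot $t$ independently with probability $q(t)$.

Let $\mathcal F_n$ be the set of pairs $(v,q)$ attainable on arm $n$. It is a linear image of the polytope of occupancy measures, so it is convex and each of its points is attained by a Markov policy. Let $\mathcal F_n^\beta$ be the subset with $|q|\ge H\beta_n$.

The marginals of an optimal policy for (1)–(3) give pairs $(v_n^o,q_n^o)\in\mathcal F_n^\beta$ with

$$\sum_n v_n^o=\mathrm{OPT},\qquad \sum_n q_n^o(t)\le M\quad\text{for all }t. \tag{5}$$

**Lemma 1.** *If $(v,q)\in\mathcal F_n$ and $|q|\ge H\beta_n-\delta$ with $\delta\geq0$, then some point of $\mathcal F_n^\beta$ is within $H\delta$ of $(v,q)$ in every coordinate.*

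*Proof.* See Appendix A. □

### C. The Quota Function

Suppose a policy earns $u$ more than a default schedule and costs $c\ge0$ more at the current activation prices. A Lagrangian scheduler maximizes $u-c$. Revealing a cheap policy can then lower an agent's reward.

We instead promise each agent a reward that can only increase when it reveals more policies. The promise is based on the maximum, over these policies, of

$$\Phi(u,c)=\begin{cases}u-\dfrac{u^2}{9(u-c)}, & c<\frac89u,\\[2mm] 0,&\text{otherwise.}\end{cases} \tag{6}$$

Part (ii) of the next lemma shows that the promise can be kept cheaply, by mixing two policies with the default.

**Lemma 2.** *(i) On $\mathbb R\times[0,\infty)$, $\Phi$ is nondecreasing in $u$ and 9-Lipschitz in each argument, and $(\frac89u-c)^+\le\Phi(u,c)\le u^+$.*

*(ii) Given $(u_1,c_1),(u_2,c_2)\in\mathbb R\times[0,\infty)$, let*

$$G=\max_{i=1,2}\Phi(u_i,c_i),\qquad w=\big(\tfrac89u_2-c_2\big)^+. \tag{7}$$

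*There are explicit $p_1,p_2\ge0$ with $p_1+p_2\le1$ such that*

$$p_1u_1+p_2u_2=G,\qquad p_1c_1+p_2c_2\le G-w. \tag{8}$$

*Proof.* See Appendix B. □

## IV. Online Policy Design

Assume $M\ge\sigma N$ for some $\sigma\in(0,1]$. Fix an accuracy $0<\epsilon\le\sigma/(4H+4)$ and set

$$\xi=\epsilon^2,\qquad \eta=\sqrt\epsilon,\qquad J=\lceil\epsilon^{-4}\rceil,$$

$$\rho=1-\frac{(2H+2)\epsilon}{\sigma},\qquad L=\Big\lceil \frac{H^2}{\xi^2}\log\frac{10(H+1)}{\epsilon}\Big\rceil.$$

The policy first gives each agent a trial at posted prices (Secs. IV-A and IV-B). It then serves each agent up to a reward quota (Sec. IV-C).

### A. Trial of One Agent

We use the following result on reward-free exploration.

**Fact 1** ([16, Theorem 3.3 and Lemma 3.6]). *Consider an episodic MDP with $S$ states, two actions, horizon $H$, and a fixed initial state. A polynomial-time procedure runs a fixed number $\mathrm{poly}(S,H,1/\xi,\log(1/\epsilon))$ of episodes and outputs an estimated transition kernel. With probability at least $1-\epsilon$, simultaneously for all Markov policies and all reward functions with values in $[0,1]$, the expected total rewards under the true and estimated kernels differ by at most $\xi$.*

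To apply it, append to each state a coin whose bias is the reward just observed, and add a dummy first and last slot. The value and each load coordinate are then expected totals of known reward functions. For a truthful agent, all of them are estimated within $\xi$ with probability at least $1-\epsilon$. Let $L_0$ be the number of episodes used.

False reports can make the estimated model arbitrary. The quota is therefore computed from tests on the real arm. To *test* a policy is to run it on the reported states for $L$ episodes and record its average reward and load. We omit the index $n$ in Algorithm 1.

---

**Algorithm 1** Trial at prices $\mu\in[0,1/\epsilon]^H$

1. Estimate a model from the reports, using Fact 1.
2. Let $q_0$ minimize $\mu\cdot q$ over $q\in[0,1]^H$ with $|q|\ge H\beta$. Define $c(q)=(\mu\cdot(q-q_0))^+$.
3. Let $\pi_0$ be the blind policy with load $q_0$. Test it, call its average reward $d$, and set $v_0=b_0=d$.
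4. Among Markov policies with $|q|\ge H\beta$ in the estimated model, let $\pi_1$ maximize $\Phi(v-d,c(q))$, and let $\pi_2$ maximize $\frac89(v-d)-c(q)$.
5. For $i=1,2$, test $\pi_i$ to obtain $(v_i,q_i)$.
   - If $|q_i|<H(\beta-2\xi)$, set $(\pi_i,v_i,b_i,q_i)=(\pi_0,d,d,q_0)$.
   - Otherwise, test the blind policy with load $q_i$ and call its average reward $b_i$. If $b_i>v_i$, replace $\pi_i$ by this blind policy and $v_i$ by $b_i$.
6. Apply Lemma 2(ii) to $(v_i-d,c(q_i))$, $i=1,2$, to obtain $G,w,p_1,p_2$. If $G>0$, multiply $p_1$ and $p_2$ by $1-\eta+\eta w/G$. Set $p_0=1-p_1-p_2$.
7. Output the *quota* $R=\sum_i p_iv_i$, the *blind value* $B=\sum_i p_ib_i$, and the *planned load* $\ell=\sum_i p_iq_i$.

---

Step 4 solves a linear program and a concave program, since the first branch of (6) is concave on $\{u>c\}$. An additive error $\epsilon$ in these maximizations does not affect the analysis.

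The factor in Step 6 lies in $[1-\eta,1]$. Hence, by (8), the following hold for all reports:

$$R=d+(1-\eta)G+\eta w,\qquad 0\le B\le R\le H,\qquad |\ell|\ge H(\beta-2\xi), \tag{9}$$

$$R-\mu\cdot\ell\ \ge\ d-\mu\cdot q_0+(1-\eta)w. \tag{10}$$

The term $\eta w$ gives the agent a strict reason to reveal its cheap policy. This is what makes the guarantee hold in every equilibrium.

### B. Price Updates

Assign each agent independently and uniformly to one of $J$ batches $\mathcal N_1,\dots,\mathcal N_J$. Redraw the assignment until

$$|\mathcal N_j|\le \frac{2N}{J},\qquad \sum_{n\in\mathcal N_j}\beta_n\le\frac{M+\epsilon^2N}{J}\qquad\text{for all }j. \tag{11}$$

Batch $j$ takes its trials at prices $\mu^j$, where $\mu^1=0$ and

$$\mu^{j+1}=\mathrm{Proj}_{[0,1/\epsilon]^H}\big(\mu^j+\gamma g^j\big),\qquad g^j=\sum_{n\in\mathcal N_j}\ell_n-\frac MJ\mathbf 1,\qquad \gamma=\frac{\sqrt J}{2\epsilon N}. \tag{12}$$

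### C. Service

The remaining $K'$ episodes are used for service. Number the agents in order of their batches. Initially every agent is *trusted*.

In each episode, independently for each agent, the scheduler selects the all-passive policy with probability $1-\rho$ and component $i\in\{0,1,2\}$ with probability $\rho p_i$. Component $i$ is $\pi_i$ for a trusted agent, and the blind policy with load $q_i$ otherwise.

In slot $t$, the agents are processed in order. Define

$$Y_n(t)=\sum_{m\le n}\big(a_m(t)-\rho\ell_m(t)\big),\qquad Y_0(t)=0.$$

Agent $n$ follows its selected policy until the first slot in which $Y_{n-1}(t)>\epsilon N$. From that slot on it is passive, and the episode is called *congested* for $n$.

Let $X_n^k$ be the reward of agent $n$ in service episode $k$. After each episode, trust is withdrawn permanently if one of the following holds, where the sums run over the service episodes so far:

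$$\sum_k Y_{n-1}^k(t)^+\big(a_n^k(t)-\rho\ell_n(t)\big)>4\epsilon^3NK\quad\text{for some }t, \tag{13}$$

$$\sum_{k\text{ not congested for }n}\big(\rho|\ell_n|-|a_n^k|\big)>2H\xi K, \tag{14}$$

$$\sum_k\big(X_n^k-B_n\big)\ge K'(R_n-B_n). \tag{15}$$

Condition (13) detects an agent that adds to congestion, and (14) protects the fairness constraint. Condition (15) says that blind service for the remaining episodes will complete the quota.

---

**Algorithm 2** Online-FRQ Policy

1. Draw batches satisfying (11).
2. For $j=1,\dots,J$, spend $L_0+5L$ episodes running Algorithm 1 in parallel for the agents of $\mathcal N_j$. Arms not being explored or tested are passive. Then update the prices by (12).
3. In each remaining episode, serve the agents as above and check (13)–(15).

---

The running time is linear in $N$ and polynomial in the other parameters.

**Remark 1.** Several ingredients come from earlier work. Dual price updates over randomly ordered agents are standard in online allocation [17]. Serving arms in a fixed order follows the ID policy of [5]. Ignoring the reports of an agent that fails a test follows [9], and related tests appear in [12]. Withholding resources in place of payments is used in [18], and mechanisms with restricted misreports go back to [19]. The quota function (6) and its use are, to our knowledge, new.

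### D. Performance Guarantee

**Theorem 1.** *Let $M\ge\sigma N$, $\sum_n\beta_n\le M$, and $0<\epsilon\le\sigma/(4H+4)$. Suppose that*

$$N\ge J^2\epsilon^{-4}\log(4J),\qquad K\ge J(L_0+5L)/\epsilon.$$

*There is a constant $C$, polynomial in $H$ and $1/\sigma$, such that Algorithm 2 has the following properties for all dynamics and every strategy profile $\psi$.*

*(a) At most $M$ arms are active in every slot. The expected activation fraction of each agent $n$ is at least $\beta_n-C\epsilon$.*

*(b) For each agent, $U_n(\psi)\le U_n(\mathrm{tr},\psi_{-n})+C\epsilon$.*

*(c) The total reward satisfies*

$$\sum_nU_n(\psi)\ \ge\ \frac89\,\mathrm{OPT}-C\sqrt\epsilon\,N-\Big(1+\frac1{\sqrt\epsilon}\Big)\sum_n\Delta_n(\psi). \tag{16}$$

*Proof.* See Appendix C. □

An agent that is truthful, or within $\epsilon$ of a best response, has $\Delta_n\le\epsilon$. If all agents are of these kinds, the total reward is at least $\frac89\mathrm{OPT}-(C+2)\sqrt\epsilon N$. Since (16) is linear in the $\Delta_n$, it can be averaged over any prior. The same bound therefore holds in expectation in every $\epsilon$-Bayes–Nash equilibrium.

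## V. Limits of Any Policy

In this section $N$ is even, $M=N/2$, and $\beta_n=0$. States are drawn independently in every slot. An active arm earns a Bernoulli reward, such as a packet delivery, and a passive arm earns nothing.

### A. The Constant 8/9 Is Optimal

Fix $\theta\in(0,1/2]$. Each arm is independently of one of two equally likely types.

- An *informed* arm is in a good state with probability $\theta$ and in a weak state otherwise. Its success probability is $1$ in the good state and $\theta$ in the weak state.
- A *flat* arm stays in one state and has success probability $\theta(2-\theta)$.

Both types have the same average success probability.

**Theorem 2.** *For this prior and all $H$ and $K$,*

$$\mathbb E[\mathrm{OPT}]\ge H\big(\tfrac32\theta(1-\theta)N-\sqrt N\big).$$

*Consider any scheduler without payments that observes rewards but not states or types. It may know the prior and use arbitrary messages. Every $\delta$-Bayes–Nash equilibrium satisfies*

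$$\mathbb E\Big[\sum_nU_n\Big]\le\tfrac43\theta HN+\tfrac13\delta N.$$

*Proof.* See Appendix D. □

Letting $N\to\infty$ and $\delta\to0$, and then $\theta\to0$, the ratio of these bounds tends to $8/9$. Thus the constant in Theorem 1 cannot be increased.

### B. Policies That Are Optimal for Truthful Agents

**Proposition 1.** *Suppose a scheduler earns at least $\mathrm{OPT}-\lambda N$ per episode on every instance of this section's form with truthful agents. For each $\theta\in(0,1/2]$, there are an instance and a profile such that:*

- *half of the agents are truthful;*
- *the others could gain at most $8\lambda/\theta$ on average by deviating;*
- *the total reward is at most $\frac{1+\theta}{2-\theta}\mathrm{OPT}$.*

*Proof.* See Appendix E. □

An asymptotically optimal scheduler has $\lambda\to0$, so it can be driven arbitrarily close to one half of the optimum. By (16), Online-FRQ asymptotically retains 8/9 under profiles with such small average regret.

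## VI. Conclusion

For large restless bandits with self-reported states and observed rewards, the optimal worst-case ratio without payments is 8/9. It is attained by an online policy that handles unknown dynamics, a hard budget, and fairness constraints. The incentive and fairness guarantees are approximate, and the polynomial thresholds on N and K have not been optimized. The optimal ratio for a small fixed budget, and the effect of collusion, remain open.

## Appendix A: Proof of Lemma 1

Let $\delta'=H\beta_n-|q|$. There is nothing to prove if $\delta'\le0$. Otherwise, use the always-active policy with probability $p=\delta'/(H-|q|)\le1$, and the original policy with probability $1-p$. No load coordinate decreases, and the total load increases by exactly $\delta'$.

The two policies can be coupled to coincide until the first passive action. Such an action occurs with probability at most $H-|q|$. Hence the value changes by at most $pH(H-|q|)=H\delta'\le H\delta$. □

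## Appendix B: Proof of Lemma 2

(i) The function $\Phi$ is continuous. Where it is positive, $h=u/(u-c)$ lies in $[1,9)$, and

$$\Phi=h\big(\tfrac89u-c\big)<u,\qquad \partial_u\Phi=1-\frac{2h-h^2}{9}\in\big[\tfrac89,8\big],\qquad \partial_c\Phi=-\frac{h^2}{9}\in[-9,0].$$

These relations give all the claims.

(ii) If $G=0$, then $w=0$ by (i), and we take $p_1=p_2=0$. Let $G>0$. If $w=0$, replace $(u_2,c_2)$ by $(0,0)$, which changes neither $G$ nor $w$, and set $p_2=0$ at the end. We may thus assume $u_2\ge0$ and $w=\frac89u_2-c_2$.

*Case 1: $G\le u_2$.* Take $p_1=0$ and $p_2=G/u_2$. Then

$$G-p_2c_2=G\,\frac{u_2-c_2}{u_2}\ge\Phi(u_2,c_2)\,\frac{u_2-c_2}{u_2}=w.$$

*Case 2: $G>u_2$.* By (i), $G=\Phi(u_1,c_1)<u_1$. By homogeneity, assume $u_1=1$. Put

$$x=1-c_1,\qquad y=u_2-x,\qquad z=1-u_2.$$

Then $x,z>0$, $x+y+z=1$, and $G=1-1/(9x)$. Take

$$p_2=\frac{1-G}{z}=\frac1{9xz}\in(0,1),\qquad p_1=1-p_2.$$

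This gives $p_1u_1+p_2u_2=G$. Since $c_2\ge0$,

$$G-p_1c_1-p_2c_2-w=p_1x+p_2u_2-\tfrac89u_2+p_1c_2\ \ge\ \frac{u_2}{9}-p_1y.$$

The right side is nonnegative if $y\le0$. If $y>0$, it equals

$$\frac y9\Big(\frac xy+\frac1{xz}-8\Big).$$

Now $1=(x+y+z)^2\ge4(x+y)z$, so

$$\frac xy+\frac1{xz}\ \ge\ \frac xy+4+\frac{4y}x\ \ge\ 8.$$

This proves (8). □

## Appendix C: Proof of Theorem 1

Throughout, $O(\cdot)$ hides factors polynomial in $H$ and $1/\sigma$.

We use one structural property repeatedly. Given the batches, everything that agent $n$ observes is determined by the strategies and random draws associated with agents $1,\dots,n$. Therefore agent $n$ cannot influence its prices or $Y_{n-1}$. Moreover, given the earlier episodes, the path of $Y_{n-1}$ in an episode is independent of the fresh random draws for agent $n$.

### A. The Trial

Fix an agent and its prices $\mu$. Let $d^*$ be the true value of $\pi_0$, and define

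$$G^*=\max_{(v,q)\in\mathcal F^\beta}\Phi\big(v-d^*,c(q)\big),\qquad w^*=\max_{(v,q)\in\mathcal F^\beta}\Big\{\tfrac89(v-d^*)-c(q)\Big\},$$

$$R^*=d^*+(1-\eta)G^*+\eta w^*.$$

Since $(d^*,q_0)\in\mathcal F^\beta$, we have $w^*\ge0$. All of $d,G,w,d^*,G^*,w^*$ lie in $[0,H]$.

**Lemma 3.** *(i) Under any strategy, with probability at least $1-\epsilon$,*

$$|d-d^*|\le\xi,\qquad G\le G^*+O(\epsilon),\qquad w\le w^*+O(\epsilon),$$

*and each $b_i$ is within $\xi$ of the true value of the blind policy with load $q_i$.*

*(ii) Under truthful reporting, with probability at least $1-2\epsilon$, we also have $R\ge R^*-O(\epsilon)$, and the true value and load of each $\pi_i$ are within $\xi$ of $(v_i,q_i)$.*

*Proof.* (i) A reporting strategy composed with a tested policy is a policy for the true arm. Hence, in each test episode, the conditional mean of the reward and activation vector lies in $\mathcal F$.

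There are at most $5(H+1)$ test averages. By the Azuma–Hoeffding inequality, each differs from the average of its conditional means by more than $\xi$ with probability at most $2e^{-2L\xi^2/H^2}$. With probability at least $1-\epsilon$, none does.

A blind policy ignores reports, which gives the claims on $d$ and $b_i$. By convexity, each final pair $(v_i,q_i)$ is within $\xi$ of $\mathcal F$. Since $|q_i|\ge H(\beta-2\xi)$, Lemma 1 places it within $O(\xi)$ of $\mathcal F^\beta$. Prices are at most $1/\epsilon$, so this changes $c$ by $O(\xi/\epsilon)=O(\epsilon)$. The bounds on $G$ and $w$ follow from Lemma 2(i).

(ii) Intersect the preceding event with that of Fact 1. By Lemma 1, applied in the estimated model, every point of $\mathcal F^\beta$ is within $O(\xi)$ of a pair that is feasible in Step 4. The two maxima in that step are therefore at least $G^*-O(\epsilon)$ and $w^*-O(\epsilon)$.

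The tested pairs are within $\xi$ of the true pairs, and so within $2\xi$ of the estimated pairs. Thus neither is discarded in Step 5. A replacement by the blind policy only increases $v_i$ and preserves the accuracy claim. Hence $G\ge G^*-O(\epsilon)$ and $w\ge w^*-O(\epsilon)$, and (9) completes the proof. □

### B. The Prices

**Lemma 4.** *For all reports,*

$$\sum_j\mu^j\cdot g^j\ge-2H\epsilon N,\qquad \sum_n\ell_n(t)\le M+2H\epsilon N\quad\text{for all }t.$$

*Proof.* By (11), $|g^j(t)|\le2N/J$. For $\nu\in[0,1/\epsilon]$, projection gives

$$(\mu^{j+1}(t)-\nu)^2\le(\mu^j(t)-\nu)^2+2\gamma(\mu^j(t)-\nu)g^j(t)+\gamma^2(2N/J)^2.$$

Summing over $j$ yields

$$\sum_j(\nu-\mu^j(t))g^j(t)\le\frac1{2\gamma\epsilon^2}+\frac{2\gamma N^2}{J}=\frac{2N}{\epsilon\sqrt J}\le2\epsilon N.$$

Choose the better of $\nu=0$ and $\nu=1/\epsilon$ for each $t$. Then

$$\sum_j\mu^j\cdot g^j\ \ge\ \frac1\epsilon\sum_t\Big(\sum_n\ell_n(t)-M\Big)^+-2H\epsilon N, \tag{17}$$

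which proves the first claim.

The load $\beta_n\mathbf 1$ is feasible in Step 2. Hence (9) and (10) give $\mu^j\cdot\ell_n\le H+\beta_n\,\mu^j\cdot\mathbf 1$ for $n\in\mathcal N_j$. By (11), the left side of (17) is at most $HN+H\epsilon N$. The total excess load is therefore at most $\epsilon HN(1+3\epsilon)\le2H\epsilon N$. □

### C. The Service Phase

**Lemma 5.** *Part (a) of Theorem 1 holds. Under every profile, $U_n\le\mathbb E[R_n]+O(\epsilon)$. If agent $n$ is truthful, then also $U_n\ge\mathbb E[R_n]-O(\epsilon)$.*

*Proof.* Condition on the batches. The trials take at most $\epsilon K$ episodes, so they affect an agent's total reward and activations by $O(\epsilon K)$.

*Budget.* During trials, at most $2N/J\le M$ arms are active. During service, induction on $n$ gives $Y_n(t)\le\epsilon N+1\le2\epsilon N$. By Lemma 4 and $M\ge\sigma N$,

$$\sum_na_n(t)=Y_N(t)+\rho\sum_n\ell_n(t)\le2\epsilon N+\rho M+2H\epsilon N\le M.$$

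*Congestion.* Fix $t$ and consider the sum in (13) over all service episodes. Trusted episodes contribute at most $4\epsilon^3NK+2\epsilon N\le5\epsilon^3NK$. In an untrusted episode, $a_n(t)$ is at most a blind coin with mean $\rho\ell_n(t)$ that is conditionally independent of $Y_{n-1}(t)$. These episodes have nonpositive expected contribution.

Apply $((x+y)^+)^2\le(x^+)^2+2x^+y+y^2$ successively to the agents. Since $N\ge\epsilon^{-3}$,

$$\mathbb E\sum_k\big(Y_n^k(t)^+\big)^2\le N\big(K+10\epsilon^3NK\big)\le11\epsilon^3N^2K.$$

By Markov's inequality and a sum over $t$,

$$\mathbb E[\text{number of episodes congested for }n]\le11H\epsilon K. \tag{18}$$

*Fairness.* Consider the shortfall $\rho|\ell_n|-|a_n^k|$. Over trusted uncongested episodes it sums to at most $2H\xi K+H$, by (14). Each trusted congested episode adds at most $H$. In an untrusted episode, its conditional mean is at most $H$ times the probability of congestion. By (18), the expected total shortfall is $O(\epsilon K)$. Since $\rho|\ell_n|\ge H\beta_n-O(\epsilon)$ by (9), part (a) follows.

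*Upper bound on the reward.* Drop the index $n$. Let $\tau$ be the last trusted service episode, with $\tau=K'$ if trust is never withdrawn. Define

$$Z_1=\sum_{k\le\tau}(X^k-R),\qquad Z_2=\sum_{k>\tau}(X^k-B).$$

Couple each episode with one in which the selected policy is never interrupted. The two agree unless the episode is congested. On the event of Lemma 3(i), each term of $Z_2$ therefore has conditional mean at most

$$\xi+(1-\rho)H+H\Pr(\text{congestion}\mid\text{past}) \tag{19}$$

in absolute value. The martingale part of $Z_2$ has second moment at most $H^2K$. With (18), this gives $\mathbb E|Z_2|=O(\epsilon K)$. The total service reward is

$$K'B+\sum_{k\le\tau}(X^k-B)+Z_2. \tag{20}$$

By (15), it is at most $K'R+H+Z_2$. This proves the upper bound.

*Lower bound for a truthful agent.* On the event of Lemma 3(ii), the bound (19) also applies to the terms of $Z_1$. Thus $\mathbb E|Z_1|=O(\epsilon K)$.

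On the same event, consider a trusted episode and condition on the past and on the path of $Y_{n-1}$. An interruption only removes activations. Hence the increment in (13) has mean at most $2\epsilon N\xi$ and magnitude at most $2\epsilon N$. The increment in (14) has mean at most $H\xi$ and magnitude at most $H$.

Each threshold is $2K$ times the corresponding bound on the mean. By the maximal Azuma inequality, (13) or (14) ends trust with probability at most $(H+1)e^{-\xi^2K/8}\le\epsilon$.

Otherwise there are two cases. If (15) ends trust, (20) is at least $K'R+Z_2$. If trust never ends, (20) equals $K'R+Z_1$. Taking expectations proves the lower bound. □

### D. Completing the Proof

The distribution of agent $n$'s prices does not depend on $\psi_n$. Therefore $\mathbb E[R_n^*]$ is the same under $\psi$ and $(\mathrm{tr},\psi_{-n})$. Lemmas 3(ii) and 5 give

$$U_n(\mathrm{tr},\psi_{-n})\ge\mathbb E[R_n^*]-O(\epsilon). \tag{21}$$

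All remaining expectations are under $\psi$. By (9) and Lemmas 3(i) and 5,

$$U_n(\psi)\le\mathbb E[R_n]+O(\epsilon)\le\mathbb E[R_n^*]-\eta\,\mathbb E[w_n^*-w_n]+O(\epsilon), \tag{22}$$

and $\mathbb E[w_n^*-w_n]\ge-O(\epsilon)$. Together, (21) and (22) prove (b). They also give

$$\mathbb E[w_n^*-w_n]\le\frac{\Delta_n+O(\epsilon)}{\eta},\qquad U_n(\psi)\ge\mathbb E[R_n]-\Delta_n-O(\epsilon). \tag{23}$$

Let $n\in\mathcal N_j$, and let $q_0$ be its default load. Since $|q_n^o|\ge H\beta_n$, we have $c(q_n^o)=\mu^j\cdot(q_n^o-q_0)$. The definition of $w_n^*$ and $d_n^*\ge0$ imply

$$d_n^*-\mu^j\cdot q_0+w_n^*\ \ge\ \tfrac89v_n^o-\mu^j\cdot q_n^o.$$

Combining this with (10) yields

$$R_n\ \ge\ \tfrac89v_n^o+\mu^j\cdot(\ell_n-q_n^o)-(w_n^*-w_n)-|d_n-d_n^*|-\eta H. \tag{24}$$

It remains to bound the price terms. Let $e^j=\sum_{n\in\mathcal N_j}q_n^o-(M/J)\mathbf 1$. For an independent batch assignment, each coordinate of $e^j$ has nonpositive mean by (5), and variance at most $N/J$. By Hoeffding's inequality, (11) fails with probability at most $2Je^{-2\epsilon^4N/J^2}\le1/2$. After conditioning on (11), we thus have $\mathbb E[e^j(t)^+]\le2\sqrt{N/J}$, and

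$$\mathbb E\sum_j\mu^j\cdot e^j\le\frac{2H\sqrt{NJ}}{\epsilon}\le2H\epsilon N.$$

The price terms in (24) sum to $\sum_j\mu^j\cdot(g^j-e^j)$. By Lemma 4, their expectation is at least $-4H\epsilon N$.

Now sum (24) over the agents. Using (5), (23), and $\mathbb E|d_n-d_n^*|=O(\epsilon)$, we obtain

$$\sum_nU_n(\psi)\ge\frac89\mathrm{OPT}-O\Big(\eta+\frac\epsilon\eta\Big)N-\Big(1+\frac1\eta\Big)\sum_n\Delta_n.$$

Since $\eta=\sqrt\epsilon$, this is (16). □

## Appendix D: Proof of Theorem 2

*The optimum.* In a slot, let $g$ be the number of informed arms in the good state, and let $f$ be the number of flat arms. Serve the former first and then the latter, up to the budget. With $m=\theta(2-\theta)$, the conditional expected reward is at least

$$g+mf-m(g+f-N/2)^+-(g-N/2)^+.$$

We have $\mathbb E[g]=\theta N/2$ and $\mathbb E[f]=N/2$. Both $g$ and $g+f$ are binomial, with standard deviation at most $\sqrt N/2$. The expected reward per slot is therefore at least

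$$\frac{\theta N}{2}+\frac{m(1-\theta)N}{2}-\sqrt N\ \ge\ \frac32\theta(1-\theta)N-\sqrt N.$$

*Any equilibrium.* Let $U_n^I$ and $U_n^F$ be agent $n$'s expected reward per episode, given that it is informed or flat. Let $x_n^I$ and $x_n^F$ be the corresponding expected activation fractions. Then

$$U_n^I\le\theta H(1+x_n^I),\qquad U_n^F\le2\theta Hx_n^F,\qquad \sum_n(x_n^I+x_n^F)\le N.$$

It follows that $\sum_n(2U_n^I+U_n^F)\le4\theta HN$.

An informed agent can ignore its states and follow the strategy of its flat type. Its rewards when active are then independent Bernoulli variables with mean $m$. The whole interaction has the same distribution as if it were flat, so it earns $U_n^F$. The equilibrium condition gives $\frac12(U_n^F-U_n^I)\le\delta$. Therefore

$$\mathbb E\Big[\sum_nU_n\Big]=\frac13\sum_n(2U_n^I+U_n^F)+\frac16\sum_n(U_n^F-U_n^I)\le\frac43\theta HN+\frac13\delta N.\qquad\square$$

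## Appendix E: Proof of Proposition 1

Let half of the arms have a constant state and success probability $\theta$, and let their agents be truthful. Each remaining arm is good with probability $\theta$. Its success probability is $1$ when good and $\theta^2$ otherwise, with mean $m=\theta+(1-\theta)\theta^2$. Serving all good arms and filling the budget with constant arms shows that $\mathrm{OPT}\ge\theta(2-\theta)HN/2$.

Let the agents of the second half report a constant state. The scheduler then sees exactly a truthful system with success probabilities $m$ and $\theta$. The optimum of that system is $mHN/2\le\theta(1+\theta)HN/2$, which gives the bound on the total reward.

Let $x$ be the average expected activation fraction of the second half. The assumption on the scheduler implies $(m-\theta)(1-x)HN/2\le\lambda N$. No strategy gives one of these agents more than $mH$ per episode. Their average gain from deviating is therefore at most

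$$mH(1-x)\le\frac{2\lambda m}{m-\theta}\le\frac{8\lambda}{\theta}.\qquad\square$$
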